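# The Price of Forgiveness in Consequentialist Conditional Cooperation

Claude

*Autonomous unpublished manuscript*

## Abstract

A consequentialist conditional cooperator (CCC) cooperates when its own total reward is above a time-dependent threshold. Two such agents can lock each other into defection. We ask whether some schedule of thresholds lets them always reconcile without letting a cheating partner profit. None does, and we compute the exact cost. In every symmetric repeated social dilemma, the least exploitability of a forgiving schedule that cooperates with cooperators is a positive constant with an explicit formula. A single schedule attains this constant in all such games, and its guarantees extend to ergodic partially observed Markov games. In the donation game with cost-benefit ratio $c$, the price is a fraction $(1-\sqrt{1-c^2})/(1+\sqrt{1-c^2})$ of the gains from cooperation. Randomization cannot remove the price, but giving up monotonicity can: a rule that also cooperates on one interval of *low* totals is both forgiving and unexploitable.

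## 1 Introduction

A good strategy for a social dilemma should cooperate with cooperators, resist defectors, make cheating unprofitable, and recover after cooperation breaks down. Peysakhovich & Lerer (2018) pursue these goals for agents that cannot see their partner's actions. Their CCC agent tracks only its own accumulated reward. It follows a cooperative policy above a threshold and a selfish policy below it.

Their theorem covers a partner who always cooperates and a partner who holds the agent below the threshold. It does not cover two CCC agents. They note that a partner can restore cooperation by handing the agent extra reward, which they call giving flowers. But two agents who are both below the threshold offer no flowers, and each keeps the other poor. In their Fishery experiment, CCC earns 141 − 16 = 125 against itself, where 141 is the payoff of a pair of pure cooperators.

The threshold may vary with time, so one might hope to repair this with a better schedule. We determine exactly what any schedule can achieve.

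The obstacle is that a total does not record when its losses occurred. To lift two feuding agents back to cooperation, a schedule must at some point be lenient toward an agent whose average reward is low. A cheater can cooperate until that point and then take the difference. We turn this observation into a lower bound and give a schedule, the *elevator*, that matches it.

We then ask which feature of CCC is responsible. The price stays positive if the agents randomize or use different rules. It disappears if we drop the requirement that a richer agent be at least as willing to cooperate. The running total is therefore an adequate statistic, and the loss comes from using it monotonically.

### 1.1 Related Work

The closest earlier work concerns the good strategies of Smale (1980), which condition on the average payoffs of *both* players. They were developed by Behrstock, Benaïm & Hirsch (2015) and by Akin (2016), whose Protection and Robustness conditions are the models for our unexploitability and forgiveness. With both averages available, a linear test satisfies both conditions. We study what remains possible with one's own total and a clock.

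Statistical tests on accumulated outcomes go back to Radner (1981, 1985). Lehrer (1992) studies repeated games in which players observe payoffs but not actions, and Chan & Zhang (2016) obtain approximate efficiency from own payoffs using communication and side payments. Recent work gives convergence rates for private review strategies (Sugaya & Wolitzky, 2025) and builds punishments from sequential tests (Capitaine et al., 2026). These strategies may keep extra state, such as a punishment flag or a resettable score, and their losses vanish with patience. The loss we find does not vanish. We know of no earlier determination of it, or of its dependence on monotonicity.

Our upper bounds use potential functions in the spirit of Blackwell (1956). Our lower bounds select time intervals as in Riesz's rising sun lemma.

## 2 Forgiving Consequentialist Strategies

We consider a finite two-player partially observed Markov game (POMG) with bounded rewards. We include the current observations in the state. Each player has two stationary policies, $\pi^C$ and $\pi^D$, which we call *modes*. Rounds are numbered $t=0,1,\dots$. The totals of the agent and its partner before round $t$ are $X_t$ and $Y_t$.

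**Assumption 1 (Symmetry and Ergodicity).** The game and the modes are symmetric between the players. For $m,m'\in\{C,D\}$, the long-run reward rate $u(m,m')$ of $\pi^m$ against $\pi^{m'}$ does not depend on the initial state.

Write $R=u(C,C)$, $S=u(C,D)$, $T=u(D,C)$ and $P=u(D,D)$. For $\lambda\in[0,1]$ and an agent fixed in mode $m$, let

$$V_m(\lambda)=\limsup_{n\to\infty}\ \frac1n\sup\ \mathbb E\big[(Y_n-nR)+\lambda(X_n-nR)\big],$$

where the supremum is over initial states and partner strategies. This is the value to a partner who puts weight $\lambda$ on the agent's reward. It is convex and Lipschitz in $\lambda$.

**Assumption 2 (Social Dilemma).** We have $T>R>P$. No partner can raise the joint rate above $2R$, that is, $V_C(1)\le0$ and $V_D(1)\le0$. Defection is a best reply to itself, that is, $V_D(0)\le P-R$.

It follows that $S\le P$, that $T+S\le2R$, and that $V_D\le0$ on $[0,1]$.

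A *repeated game* is the special case in which each round's rewards are drawn from a distribution depending only on the current actions. The action set is any finite set containing $C$ and $D$, so an action may be a whole policy for one episode of a larger game. We write $u(a,b)$ for the mean reward of $a$ against $b$. In repeated games we let the partner see all past actions and rewards.

**Definition 1.** A **consequentialist rule** is a sequence of functions $p_t:\mathbb R\to[0,1]$. In round $t$ the agent uses $\pi^C$ with probability $p_t(X_t)$, by a private coin, and $\pi^D$ otherwise. The rule is **monotone** if every $p_t$ is nondecreasing. It is a **CCC rule** if $p_t(x)=\mathbf 1\{x\ge\theta_t\}$ for some sequence $\theta_t\in[-\infty,\infty]$.

**Definition 2.**

- A rule is **nice** if $\mathbb EY_n/n\to R$ when the partner always uses $\pi^C$.
- It is **safe** if $\mathbb EX_n/n\to P$ when the partner always uses $\pi^D$.
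- Two rules **forgive each other** if both average rewards tend to $R$ almost surely whenever the actions in finitely many initial rounds are dictated and the rules then take over. A rule is **forgiving** if two copies of it forgive each other.
- The **exploitability** of a rule is $\limsup_n\sup\,\mathbb EY_n/n-R$, with the supremum over partner strategies.

Noise alone can make forgiveness necessary. Suppose that in a repeated game the reward pair has the same finite support under all action pairs. Then every dictated reward history also has positive probability in ordinary self-play. Forgiveness is then equivalent to earning $R$ almost surely against a copy of oneself.

Define the **price of forgiveness** by

$$\Pi=\max_{\varphi\in[0,1]}\ \min_{\lambda\in[0,1]}\Big\{\lambda\varphi(R-P)+\big[(1-\varphi)V_C(\lambda)+\varphi V_D(\lambda)\big]^+\Big\}.\tag{1}$$

**Theorem 1.**

1. **Forgiveness Has a Price:** *In a repeated game, $\Pi>0$, and every nice, forgiving CCC rule has exploitability at least $\Pi$.*
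2. **One Schedule Pays No More:** *There is a CCC rule, depending only on $R$ and $P$, that is nice, safe and forgiving and has exploitability at most $\Pi$ in every POMG satisfying Assumptions 1 and 2.*

In a repeated game, $\Pi$ has a direct interpretation. Suppose the agent defects in a fraction $\varphi$ of rounds, and the partner answers $C$ with a mixed action $\beta$ and $D$ with a mixed action $\beta'$. The partner's gain and the agent's loss per round are

$$\gamma=(1-\varphi)u(\beta,C)+\varphi u(\beta',D)-R,\qquad \ell=R-(1-\varphi)u(C,\beta)-\varphi u(D,\beta').$$

We show in the appendix that

$$\Pi=\max\{\tau\gamma:\ \varphi,\tau\in[0,1],\ \beta,\beta'\text{ mixed},\ \tau\ell\le\varphi(R-P)\}.\tag{2}$$

Here $\varphi(R-P)$ is the average shortfall being pardoned, and $\tau$ is the fraction of the game that the cheater spends using up the pardon.

The next result removes determinism, the common schedule, and the partner's observations. It also shows that the effect is not caused by a last round. Call a rule *slow* if, along every play, its number of mode changes in the first $n$ rounds is bounded by a fixed function that is $o(n)$.

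**Theorem 2 (Monotone Rules Always Pay).** *Suppose $T+S<2R$. There is $\kappa>0$, depending only on $R,S,T,P$, with the following property. Take two nice monotone rules that forgive each other, and suppose that the game is repeated or that both rules are slow. Against one of the two rules, a partner who cooperates until a suitable fixed date and defects thereafter earns*

- *expected average reward at least $R+\kappa$, for arbitrarily long horizons, and*
- *expected normalized discounted reward at least $R+\kappa$, for discount factors arbitrarily close to $1$.*

**Theorem 3 (One Extra Interval Suffices).** *Every repeated game has a deterministic consequentialist rule that is nice, safe and forgiving and has exploitability zero. In each round, it cooperates on the union of a half-line and one interval.*

## 3 Implementation of Forgiving CCC

The elevator splits time into blocks. A fraction $q_k$ of block $k$ is lenient and asks only for an average reward of about $P+q_k(R-P)$. The remaining rounds ask for about $R$. Two agents who pass the lenient test cooperate often enough to keep passing it. As $q_k$ climbs slowly from $0$ to $1$, it carries them up to full cooperation. It then descends and repeats, to collect pairs who fall out later.

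> **Algorithm 1: Elevator CCC**
>
> **Input:** $\pi^C,\pi^D,R,P$
>
> For $k=0,1,2,\dots$, set $L_k=2k+1$, $\ q_k=\sin^2(\log\log(k+3))$ and $\varepsilon_k=(\log(k+3))^{-1/2}$.
>
> In round $t=k^2+j$, where $0\le j<L_k$:
>
> 1. If $j<q_kL_k$, set $z_t=q_k-(2-j/L_k)\varepsilon_k$. Otherwise set $z_t=1-(2-j/L_k)\varepsilon_k$.
> 2. Use $\pi^C$ if $X_t\ge t\,(P+(R-P)z_t)$, and $\pi^D$ otherwise.

The term $j/L_k$ makes the threshold move faster within a block than the average reward can. The agent therefore changes mode rarely, and we need no assumption about the payoffs of rapidly alternating policies.

The rule of Theorem 3 works differently. It cooperates when its total is nearly as large as $Rt$, and also when its shortfall lies in one narrow window, which is moved from time to time. A feuding pair has nearly equal totals, so the window eventually lands on both of them. A cheater can extract only about the width of the window.

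## 4 Examples

### 4.1 Example: The Donation Game

Cooperating costs $c\in(0,1)$ and gives the other player $1$. Thus $(T,R,P,S)=(1,1-c,0,-c)$. Rewards may carry any bounded noise.

**Corollary.** *In the donation game, the least exploitability of a nice, forgiving monotone rule, randomized or not, is*

$$\Pi=(R-P)\,\frac{1-\sqrt{1-c^2}}{1+\sqrt{1-c^2}}.$$

*The lower bound holds even for partners who observe nothing and switch once from $C$ to $D$.*

| Cost $c$ | $1/3$ | $3/5$ | $4/5$ | $24/25$ | $\to1$ |
|---|---|---|---|---|---|
| $\Pi/(R-P)$ | $2.9\%$ | $11.1\%$ | $25\%$ | $56.25\%$ | $\to100\%$ |

### 4.2 Example: The Standard Prisoner's Dilemma

Let $(T,R,P,S)=(5,3,1,0)$. In (2), a positive ratio $\gamma/\ell$ is maximized at pure actions, and it requires $\beta=D$. Taking $\beta'=D$ gives $2\varphi(2-4\varphi)/(3-\varphi)$, whose maximum is about $0.182$. Taking $\beta'=C$ gives more:

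$$\Pi=\max_{0\le\varphi\le2/5}\frac{2\varphi(2-5\varphi)}{3-5\varphi}=\tfrac45\,(2-\sqrt3)\approx0.214.$$

Here the optimal cheater gives flowers. It cooperates while being punished, which keeps the agent's total high enough for the cheating to last longer.

## 5 Conclusion, Limitations and Future Work

A threshold on one's own reward cannot both end every feud and deter every cheater. In repeated games the unavoidable loss is exactly $\Pi$. The elevator attains it, and a non-monotone rule with the same information avoids it.

The exact lower bound and Theorem 3 are proved for repeated games. In general POMGs we prove the upper bound $\Pi$, and a positive lower bound for slow rules when $T+S<2R$. For randomized monotone rules we know the exact price only in the donation game. Our lower bounds concern arbitrarily long horizons rather than all long horizons, so they do not apply to a partner who values only the $\liminf$ of its average reward.

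Both constructions are asymptotic and forgive very slowly. It remains open how the price grows when reconciliation must occur within a given time.

## 6 Technical Appendix

### 6.1 Preliminaries

We rescale rewards so that $R=1$ and $P=0$. Then $T>1$ and $S\le0$. When two rules play each other, we write their totals as $X^1,X^2$.

Let $\bar r^i_t$ be player $i$'s value of $u$ at the two players' mixed choices in round $t$. Define the noise by $M^i_t=X^i_t-\sum_{j<t}\bar r^i_j$.

In a repeated game, $M^i$ is a martingale with bounded increments. The maximal Azuma inequality, with $\nu_n=n^{2/3}$, gives

$$\Pr\Big(\max_{i,\ t\le n}|M^i_t|\le\nu_n\ \text{ for all }n\ge t_0\Big)\to1\quad\text{as }t_0\to\infty,\tag{N}$$

uniformly over strategies.

In a POMG, each fixed pair of modes gives a finite Markov chain with constant gain, so its Poisson equation has a solution $b$ (Puterman, 1994, Chapter 8). Writing $\xi_t$ for the state, the reward in round $t$ is the rate, plus $b(\xi_t)-b(\xi_{t+1})$, plus a bounded martingale difference. The middle terms telescope between mode changes. Hence, when both players use only the two modes, over any interval

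$$\text{change in }M^i=\text{sum of bounded martingale differences}+O(1+\text{number of mode changes}).\tag{3}$$

For given slow rules, (N) therefore holds with some $\nu_n=o(n)$. It does so uniformly over the length of an initial stretch of mutual defection, and over partners who switch mode once.

### 6.2 Proof of Theorem 1: Forgiveness Has a Price

We first derive (2). We then use a reconciliation between two copies to locate a period of leniency, and finally we build a partner who exploits that period.

**(Part 1: The formula.)** Fix $\varphi$. The points $\tau(\gamma,\ell)$ form a polytope containing the origin. By linear programming duality,

$$\max\{\tau\gamma:\tau\ell\le\varphi\}=\min_{\lambda\ge0}\Big\{\lambda\varphi+\big[\max_{\beta,\beta'}(\gamma-\lambda\ell)\big]^+\Big\}.$$

The inner maximum is $(1-\varphi)V_C(\lambda)+\varphi V_D(\lambda)$. The expression in braces equals $\varphi$ at $\lambda=1$ and is at least $\varphi$ for $\lambda>1$. So we may restrict to $\lambda\le1$, which proves (2). Taking $\beta=\beta'=D$ and small $\varphi,\tau>0$ shows that $\Pi>0$.

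**(Part 2: A period of leniency.)**

**Lemma 1.** *Consider a forgiving monotone rule in a repeated game. Suppose it is a CCC rule or $T+S\le1$. Let $q\in(0,1)$ and $\varepsilon>0$. For arbitrarily large $n$ there are numbers $w_0,\dots,w_{n-1}\in[0,1]$, with partial sums $K_t=\sum_{j<t}w_j$, such that*

$$qn\le K_n\le qn+1,\qquad\text{and for all }t<n,\qquad K_t\le qt,\quad p_t(K_t+\varepsilon n)\ge w_t.$$

*For a CCC rule, each $w_t$ is $0$ or $1$.*

*Proof.* Dictate mutual defection for $t_0$ rounds and then let two copies play. For large $t_0$, we can fix a play on which both averages tend to $1$ and the event in (N) holds. Let $p^1,p^2$ be the cooperation probabilities in round $t$, both zero in dictated rounds. Set $w_t=\max(p^1,p^2)$.

The joint mean reward is $2p^1p^2+(T+S)(p^1+p^2-2p^1p^2)$. Under either hypothesis it is at most $2w_t$, so $K_t/t\to1$. Let $n$ be the first $t\ge1$ with $K_t\ge qt$. Then $n>t_0$ and the stated bounds on $K$ hold. For $t\le n$ we also have $X^1_t+X^2_t\le2K_t+2\nu_n$.

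The mean increment of $X^1-X^2$ is $-(T-S)(p^1-p^2)$. By monotonicity it is nonpositive whenever $X^1>X^2$. Consider the last time at which $X^1\le X^2$, and then exchange the players. This gives $|X^1_t-X^2_t|\le T-S+4\nu_n$ for $t\le n$.

Thus both totals are at most $K_t+\varepsilon n$ when $t_0$ is large. Monotonicity gives $p_t(K_t+\varepsilon n)\ge w_t$. ∎

**(Part 3: The cheater.)** Take a maximizer in (2) and put $q=1-\varphi$. If $u(D,\beta')<0$, replace $\beta'$ by $D$. This neither lowers $\gamma$ nor raises $\ell$. Assumption 2 gives $\ell\ge\gamma>0$, and hence $0<\varphi<1$. Decrease $\tau$ slightly, so that $0<\tau<1$ and $\tau\ell<\varphi$. It suffices to show that the exploitability is at least $\tau\gamma$.

Write

$$g=u(\beta,C)-1,\qquad a=1-u(C,\beta),\qquad f=u(D,\beta'),\qquad h=1-u(\beta',D).$$

Then $\gamma=qg-\varphi h$ and $\ell=qa+\varphi(1-f)$. By Assumption 2 and the choice of $\beta'$,

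$$0<g\le a,\qquad f\ge0,\qquad h\ge1,\qquad f-1\le h.$$

Apply Lemma 1 with $\varepsilon=\frac14\min\{\varphi(1-\tau),\ \varphi-\tau\ell\}$, and let $s=\lfloor(1-\tau)n\rfloor$. Every interval $[t,n)$ contains at least $q(n-t)$ rounds with $w=1$. Let $G$ consist of the last $\lfloor q(n-s)\rfloor$ such rounds, so that $G\subseteq[s,n)$.

For $s\le t\le n$, put $N_t=|G\cap[s,t)|$ and $H_t=t-s-N_t$. Since $N_t=(|G|-K_n+K_t)^+$, we have

$$N_t\le q(t-s),\qquad\text{and}\qquad K_t\le qs+N_t+2\ \text{ for }t\in G.\tag{4}$$

The partner keeps a ledger and a target for it:

$$Z_t=\sum_{j=s}^{t-1}\bar r^1_j-N_t,\qquad Z^*_t=fH_t-aN_t.$$

It plays as follows.

- Before round $s$, it plays $C$.
- In later rounds outside $G$, it plays $\beta'$ if the agent is about to defect, and $C$ otherwise.
- In rounds of $G$, it plays $\beta$ if $Z_t\ge Z^*_t$. Otherwise it *skips* the round by playing $C$.

*The agent cooperates throughout $G$.* By (4),

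$$\varphi s+Z^*_t\ \ge\ \varphi s+(f\varphi-aq)(t-s)\ =\ \varphi t-\ell(t-s).$$

The right side is linear in $t$. For large $n$, it is at least $2\varepsilon n$ at both $t=s$ and $t=n$.

Work on the event that $|M^1_t|\le\nu_n$ for all $t\le n$. Let $t\in G$, and suppose the agent cooperated in all earlier rounds of $G$. So far $Z$ has decreased only in unskipped rounds of $G$, and after each of these $Z\ge Z^*$. Hence $Z_t\ge\min_{s\le j\le t}Z^*_j$.

The agent's mean reward before $s$ is at least $1$ per round. So for large $n$,

$$X_t\ge s+N_t+Z_t-\nu_n\ge qs+N_t+2\varepsilon n-\nu_n\ge K_t+\varepsilon n.$$

By Lemma 1 the agent cooperates in round $t$. The claim follows by induction.

*The partner's gain.* Let $I$ count the skips, and let $J$ count the rounds of $[s,n)\setminus G$ in which the agent cooperates. Each of the latter rounds raises $Z^*-Z$ by $f-1\le h$. Each skip requires $Z^*-Z>0$ and lowers it by $a$. No other round changes it.

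Therefore $a(I-1)\le hJ$, and so $gI\le hJ+g$. The partner's mean rewards on $[s,n)$ exceed $n-s$ by

$$g(|G|-I)-h(H_n-J)\ \ge\ g|G|-hH_n-g\ =\ \gamma(n-s)-O(1).$$

By niceness, the partner loses $o(n)$ in expectation before $s$. The excluded event has probability $o(1)$. Thus $\mathbb EY_n\ge(1+\tau\gamma)n-o(n)$ for arbitrarily large $n$. ∎

### 6.3 Proof of Theorem 1: One Schedule Pays No More

Let $x_k=X_{k^2}/k^2$, and let $F_k(x)$ be the fraction of rounds in block $k$ with $z_t\le x$. This function is nondecreasing, and

$$\begin{aligned}F_k(x)&=0&&\text{if }x<q_k-2\varepsilon_k,&\qquad F_k(x)&\ge q_k&&\text{if }x\ge q_k-\varepsilon_k,\\ F_k(x)&\le q_k+1/L_k&&\text{if }x<1-2\varepsilon_k,&F_k(x)&=1&&\text{if }x\ge1-\varepsilon_k.\end{aligned}\tag{5}$$

Within a block, $z_t$ rises by at least $\varepsilon_k/L_k$ per round. Hence

$$|F_k(x)-F_k(x')|\le|x-x'|/\varepsilon_k+1/L_k.\tag{6}$$

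The average $X_t/t$ moves by only $O(1/k)$ during the block. So the agent uses $\pi^C$ in the first $F_k(x_k)L_k$ rounds and $\pi^D$ in the rest, except within a window of $O(1/\varepsilon_k)$ rounds that is determined when the block starts.

**(Part 1: Forgiving, nice and safe.)** Let the partner be a copy, a pure cooperator or a pure defector. Let $F,F'$ be the two players' cooperative fractions for block $k$. By (3), Azuma's inequality and Borel–Cantelli, the agent's block reward is almost surely

$$L_k\big[\min(F,F')+S(F-F')^++T(F'-F)^+\big]+O(k^{2/3}).\tag{7}$$

In this part, implied constants may depend on the play and on the dictated rounds.

In self-play, put $\Delta_k=X^1_{k^2}-X^2_{k^2}$. By (7), its increment is $-(T-S)L_k(F-F')+O(k^{2/3})$, and $F-F'$ is zero or has the sign of $\Delta_k$. Thus

$$|\Delta_{k+1}|\le\max\{|\Delta_k|,(T-S)L_k\}+O(k^{2/3}).$$

This gives $\Delta_k=O(k^{5/3})$, and then (6) gives $F-F'=O(k^{-1/4})$. With $\alpha_k=L_k/(k+1)^2\sim2/k$, each copy therefore satisfies

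$$x_{k+1}\ge(1-\alpha_k)x_k+\alpha_k\big(F_k(x_k)-O(k^{-1/4})\big).\tag{8}$$

Against a pure cooperator, (8) follows directly from (7).

Since $F_k\ge0$, multiplying (8) by $(k+1)^2$ and summing gives $x_k\ge-O(k^{-1/4})$. In particular, $x_k\ge-\varepsilon_k/2$ for large $k$.

The sequence $q_k$ samples a function that oscillates forever between $0$ and $1$, and it moves in steps of size $O(1/(k\log k))$. Choose a large $k_1$ adjacent to a zero of that function, and a later $k_2$ adjacent to a maximum. Define

$$\bar q_k=0\ \text{ for }k\le k_1,\qquad\bar q_k=q_k\ \text{ for }k_1<k\le k_2,\qquad\bar q_k=1\ \text{ for }k>k_2.$$

The increments of both $\bar q_k$ and $\varepsilon_k$ are $O(1/(k\log k))=o(\alpha_k\varepsilon_k)$.

If $k\ge k_1$ and $x_k\ge\bar q_k-\varepsilon_k/2$, then $F_k(x_k)\ge\bar q_k$ by (5). So (8) gives

$$x_{k+1}\ge\bar q_k-\varepsilon_k/2+\alpha_k\varepsilon_k/4\ge\bar q_{k+1}-\varepsilon_{k+1}/2.$$

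By induction from $k_1$, eventually $x_k\ge1-\varepsilon_k/2$. The agent then cooperates throughout every sufficiently late block. This proves forgiveness and niceness.

Against a pure defector, (7) is at most $O(k^{2/3})$. It is $O(k^{2/3})$ in absolute value whenever $x_k<-2\varepsilon_k$. Starting from the last block with $x_j\ge-2\varepsilon_j$, if there is one, we obtain

$$O(k^{5/3})\ \ge\ X_{k^2}\ \ge\ -\max_{j\le k}2\varepsilon_jj^2-O(k^{5/3}).$$

Hence $X_n/n\to0$, which proves safety.

**(Part 2: Exploitability.)** We charge the partner's gain to the agent's deficit $d_t=t-X_t$, at a rate that falls as the deficit grows.

Fix $\eta\in(0,1)$ and a large horizon $n$. Let $q=q_{\lfloor\sqrt n\rfloor}$ and $\varphi=1-q$. Let $\lambda$ attain the minimum in (1) for this $\varphi$. Put $v=[qV_C(\lambda)+\varphi V_D(\lambda)]^+$, so that $\lambda\varphi+v\le\Pi$.

Define a continuous function $\psi$ by

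$$\psi(d)=\begin{cases}1&d\le\eta n,\\ \lambda&2\eta n\le d\le(\varphi+2\eta)n,\\ 0&d\ge(\varphi+3\eta)n,\end{cases}$$

with linear interpolation in between. It is $1/(\eta n)$-Lipschitz, and $\Phi(d)=\int_0^d\psi$ is at most $(\lambda\varphi+3\eta)n$.

Consider a block $k\ge\eta\sqrt n$ that ends by time $n$. Uniformly over such blocks, $q_k-q\to0$ and $\varepsilon_k\to0$ as $n\to\infty$. Write $d=d_{k^2}$, $\psi=\psi(d)$ and $F=F_k(x_k)$, and let $\Delta$ denote the change over the block.

Apply the definition of $V_m$ to the block's two constant-mode segments, conditioning on the full past at the start of each. This gives

$$\mathbb E[\Delta Y-L_k-\psi\,\Delta d\mid\text{past}]\le L_k\big[FV_C(\psi)+(1-F)V_D(\psi)\big]+o(L_k).$$

The error is uniform in $\psi$, because the finite-horizon averages defining $V_m$ are uniformly Lipschitz. We claim that the bracket is at most $v+o(1)$. There are three cases.

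- If $d\le\eta n$, then $\psi=1$ and the bracket is nonpositive.
- If $\eta n<d\le(\varphi+2\eta)n$, then $x_k<1-\eta$, so $F\le q+o(1)$ by (5). The bracket is linear in $F$ and nonpositive at $F=0$. At $F=q$ it is at most $v$, by convexity and because $\psi\in[\lambda,1]$.
- If $d>(\varphi+2\eta)n$, then $x_k<q-2\eta$, so $F=0$ and the bracket is nonpositive.

Also $\psi\,\Delta d=\Delta\Phi+O(L_k^2/(\eta n))=\Delta\Phi+O(1/\eta)$. Now sum over the at most $\sqrt n$ blocks. The omitted rounds and the initial value of $\Phi$ contribute $O(\eta^2n+\sqrt n)$. Uniformly over partners, we get

$$\mathbb EY_n-n\le(\lambda\varphi+v+O(\eta))\,n+o(n).$$

Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

### 6.4 Proof of Theorem 2

The two totals may now differ substantially, so we target whichever rule is poorer during a reconciliation.

Let $\omega=\min(2,\,2-T-S)>0$. Choose $\varphi\in(0,1)$ so small that $\sigma=2\varphi/\omega$ satisfies

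$$(1-S)\sigma\le1\qquad\text{and}\qquad\gamma:=(1-2\sigma)T-1>0.$$

**(Part 1: A period of leniency.)** Dictate $t_0$ rounds of mutual defection. For large $t_0$, fix a play on which both averages tend to $1$ and the event in (N) holds. Let $w_t$ be the probability, given the past of this play, that both players cooperate in round $t$. Then

$$e_t:=1-\tfrac12(\bar r^1_t+\bar r^2_t)\ \ge\ \tfrac\omega2(1-w_t)\ \ge\ 0.$$

The average of $e_t$ tends to zero. Let $n$ be the first $t\ge1$ with $\sum_{j<t}e_j\le\varphi t$. Then $n>t_0$, and every interval $[t,n)$ has $\sum e_j\le\varphi(n-t)$. Hence

$$\sum_{j=t}^{n-1}(1-w_j)\le\sigma(n-t)\qquad\text{for all }t\le n.\tag{9}$$

Since $\sum_{j<n}e_j\ge\varphi(n-1)$, some player $i$ has $\sum_{j<n}\bar r^i_j\le(1-\varphi)n+1$. Moreover, $\bar r^i_j\ge1-(1-S)(1-w_j)$, so by (9) its sum over every $[t,n)$ is nonnegative.

For large $t_0$, it follows that $X^i_t\le x:=(1-\varphi/2)n$ for all $t\le n$. By monotonicity, $p^i_t(x)\ge w_t$ for all $t<n$. The same $i$ arises for arbitrarily large $n$, and we fix it.

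**(Part 2: The cheater.)** Let $\tau=\varphi/(4(1-S))$ and $s_0=\lceil(1-\tau)n\rceil$. Let $s$ minimize

$$Q(t)=\sum_{j=s_0}^{t-1}(w_j-1+2\sigma)$$

over $s_0\le t\le n$. We have $Q(s)\le0$, and $Q(n)\ge\sigma(n-s_0)$ by (9). The increments of $Q$ are at most $2\sigma$, so $n-s\ge(n-s_0)/2$. By minimality,

$$\sum_{j=s}^{t-1}(Tw_j-1)\ge\gamma(t-s)\qquad\text{for }s\le t\le n.\tag{10}$$

Let the partner switch from $\pi^C$ to $\pi^D$ at time $s$ against rule $i$. With probability tending to $1$, for all $t\in[s,n]$,

$$X_t\ge s+S(n-s)-\nu_n\ge(1-\varphi/4)n-\nu_n\ge x.$$

On this event, the partner's mean reward in each round $t\in[s,n)$ is at least $Tw_t$. Its expected shortfalls before $s$ are nonnegative and total $o(n)$, by niceness. By (10), its expected gain over $n$ rounds is at least $\gamma\tau n/2-o(n)$.

For discounting, let $\delta=e^{-A/n}$ with $A$ a constant. After time $n$ the partner's mean reward is at least $0$. The expected noise at time $t$ is uniformly $o(t)$, so its normalized discounted contribution vanishes as $\delta\to1$. Summation by parts in (10) shows that the normalized discounted gain is at least

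$$\gamma(\delta^s-\delta^n)-\delta^n-o(1)=\delta^s\big[\gamma-(1+\gamma)\delta^{n-s}\big]-o(1).$$

Choose $A$ with $(1+\gamma)e^{-A\tau/2}\le\gamma/2$. The gain is then at least $e^{-A}\gamma/2-o(1)$. Both claims hold with $\kappa=\frac\gamma4\min(\tau,e^{-A})$. ∎

### 6.5 Proof of Theorem 3

Let $B\ge1$ bound $|1-r|$ over all rewards $r$, and again write $d_t=t-X_t$. For $k\ge1$, let $t_k=(k!)^2$ and $\rho_k=t_k/k$, and choose a centre $y_k\in[0,Bt_k]$.

The agent cooperates in round $0$. In epoch $k$, meaning $t_k\le t<t_{k+1}$, it cooperates exactly when

$$d_t\in\mathcal C_k:=(-\infty,\rho_k]\cup[y_k-\rho_k,\ y_k+\rho_k].$$

Note that $\rho_{k+1}=(k+1)t_k$ and $\nu_{t_{k+1}}=o(\rho_k)$.

**(Part 1: All centres give niceness, safety and zero exploitability.)** Against a pure cooperator, the agent's mean reward is at least $1$. So almost surely $d_t\le\nu_t\le\rho_k$ for all large $t$, and the rule is nice.

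Let $\psi_k(d)=(1-\operatorname{dist}(d,\mathcal C_k)/\rho_k)^+$ and $\Phi_k(d)=\int_0^d\psi_k$. Then $\psi_k$ is $1/\rho_k$-Lipschitz, and

$$0\le\Phi_k(d)-\min(d,0)\le5\rho_k.$$

For $t$ in epoch $k$, put $\lambda_t=\psi_k(d_t)$. We have

$$\lambda_t(d_{t+1}-d_t)\le\Phi_k(d_{t+1})-\Phi_k(d_t)+B^2/\rho_k.$$

The terms $\min(d,0)$ telescope across epochs. So for $n$ in epoch $k$, on every play,

$$\sum_{t=1}^{n-1}\lambda_t(d_{t+1}-d_t)\le B+\sum_{j\le k}\Big(5\rho_j+\frac{B^2t_{j+1}}{\rho_j}\Big)=O(\rho_k+k^4)=o(n).\tag{11}$$

When the agent cooperates, $\lambda_t=1$ and $V_C(1)\le0$. When it defects, $V_D(\lambda_t)\le0$. In both cases, the partner's expected gain in round $t$ is at most $\mathbb E[\lambda_t(d_{t+1}-d_t)]$. By (11) and niceness, the exploitability is zero.

Against a pure defector, the conditional mean of $d_{t+1}-d_t$ is always at least $1$. So (11) also bounds the expected number of cooperative rounds by $o(n)$, and the rule is safe.

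**(Part 2: Almost all centres give forgiveness.)** Draw the $y_k$ independently and uniformly, and give the same centres to both copies. Fix the dictated initial rounds. Almost surely, the noise bound in (N) holds for all large $n$.

The gap between the two deficits drifts away from zero only if the player with the larger deficit cooperates while the other defects. In epoch $j$, this forces both deficits into $[0,(B+1)t_j]$. Consider, for each sign, the last time before $t_k$ at which the signed gap was at most $(B+1)t_{k-1}$. For large $k$ this gives

$$|d^1_{t_k}-d^2_{t_k}|\le(B+1)t_{k-1}+2B+4\nu_{t_k}\le\rho_k/4.$$

The centre $y_k$ is independent of the play before $t_k$. Given that play and the earlier centres, the event

$$|y_k-\max(d^1_{t_k},0)|\le\rho_k/4$$

has probability at least $1/(4Bk)$. These bounds have infinite sum, so by Lévy's conditional Borel–Cantelli lemma the event occurs infinitely often.

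Take a large $k$ at which it occurs. At time $t_k$, either both deficits are at most $\rho_k/2$, or both are within $\rho_k/2$ of $y_k$. While both players cooperate, the deficits move only through noise, by at most $2\nu_{t_{k+1}}\le\rho_k/2$. So both cooperate throughout the epoch.

At the end of the epoch, both deficits are at most $(B+1)t_k\le\rho_{k+1}/2$. The same reasoning then applies to every later epoch, so both players cooperate forever.

There are only countably many choices of dictated initial rounds. By Fubini's theorem, almost every sequence of centres works for all of them. Fixing one such sequence gives the required deterministic rule. ∎

Setting every $y_k=0$ in Part 1 gives a nice, safe CCC rule with zero exploitability. The price in Theorem 1 is therefore due entirely to forgiveness.

### 6.6 Proof of the Corollary

We first evaluate (2) in the original units. If the partner's overall frequency of cooperation is $y$, then $\gamma=c-\varphi-cy$ and $\ell=1-c\varphi-y$. When $\gamma>0$, the ratio

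$$\gamma/\ell=c-\varphi(1-c^2)/\ell$$

is largest at $y=0$. There $\tau=\varphi(1-c)/\ell\le1$ is admissible. Hence $\beta=\beta'=D$ is optimal, and

$$\frac{\Pi}{R-P}=\max_{\varphi\in[0,1]}\frac{\varphi(c-\varphi)}{1-c\varphi}.$$

The maximizer solves $c\varphi^2-2\varphi+c=0$, so $\varphi=(1-\sqrt{1-c^2})/c$. The maximum equals $\varphi^2$, which is the stated expression. Theorem 1 supplies the upper bound.

For the lower bound, return to normalized units, in which $T+S=1$. Lemma 1 then applies to every forgiving monotone rule. At the optimal $\varphi$, put $q=1-\varphi$, so that $\gamma=qT-1$ and $\ell=1-qS$. Take $0<\tau<\varphi/\ell$, apply the lemma with $\varepsilon=(\varphi-\tau\ell)/2$, and let the partner switch to $D$ at $s=\lfloor(1-\tau)n\rfloor$.

Let $N=\sum_{t=s}^{n-1}p_t(X_t)$, and work on the event that the noise up to time $n$ is at most $\nu_n$. Suppose $N<q(n-s)$. Then for large $n$ and all $t\in[s,n)$,

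$$X_t\ge s+Sq(n-s)-\nu_n=(1-\tau\ell)n-o(n)\ge K_t+\varepsilon n.$$

By Lemma 1, $N\ge K_n-K_s\ge q(n-s)$, a contradiction.

The partner's mean rewards on $[s,n)$ therefore total $TN\ge(1+\gamma)(n-s)$. With niceness, its expected gain is at least $\tau\gamma n-o(n)$. Letting $\tau$ increase to $\varphi/\ell$ gives $\Pi$. ∎
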